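# Recursive Feature Machines Need Smoothing to Complete Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear recursive feature machines are a tractable model of feature learning. Their fixed points are well characterized, but much less is known about their trajectories. Radhakrishnan, Belkin and Drusvyatskiy conjectured that, without any smoothing, they complete incoherent low-rank matrices from sufficiently many random entries. We disprove this for every exponent of the method, even when only $O(n\log n)$ of the $n^2$ entries are missing. We then use an identity for the dual coefficients to show that the failure survives small, geometrically vanishing smoothing. For the log-determinant method, such smoothing fails even on square Gaussian matrices of rank one, and the unsmoothed iterates cannot converge to these matrices linearly. The same schedule, started from a large value, recovers both examples at a linear rate.

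## 1 Introduction

A recursive feature machine alternates between fitting a predictor and reweighting the inputs by the average outer product of its gradients. It was proposed as an explicit model of how neural networks learn features [1]. For linear predictors, the resulting method, lin-RFM, generalizes iteratively reweighted least squares (IRLS) [2]. The theory of IRLS for sparse vectors [3, 4] and low-rank matrices [5, 6, 7] relies on a smoothing parameter $\epsilon>0$ that keeps the feature matrix invertible. However, Radhakrishnan, Belkin and Drusvyatskiy observed that matrix completion appears to work equally well without it. They conjectured that lin-RFM with $\epsilon=0$ recovers the target with high probability, under standard incoherence assumptions and given sufficiently many entries [2, remarks on the fixed point equation].

The question is thus whether smoothing is a device of the analysis or a necessary part of the algorithm. Gradually reduced smoothing is known to help empirically [8]. It is also known that unsmoothed iterations cannot regain a coordinate or direction that has been lost exactly [9, 10]. On the other hand, [2] proves recovery with $\epsilon=0$ on particular examples. Recent work gives rates for nuclear norm IRLS [11] and studies the trajectories of linear feature machines [12]. To our knowledge, the conjecture has remained open.

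We first refute it by an elementary argument about lost directions (Corollary 3). Most of the paper then shows that the phenomenon does not depend on exact singularity. Our main tool is a deterministic inequality that limits how much of the missing signal a step can recover (Theorem 6). It yields failure on generic square matrices under arbitrarily small positive smoothing (Theorem 9). For these generic matrices and $\epsilon=0$ exactly, we exclude linear convergence but not slower convergence. Finally, we show that a homotopy from large smoothing restores exact recovery (Theorem 10).

## 2 Linear Feature Machines

### 2.1 Primal Formulation

Let $Y\in\mathbb R^{m\times n}$ be the target and let $A$ be a mask with independent Bernoulli$(p)$ entries, $0<p<1$. We denote by $\Omega_i$ the set of observed columns in row $i$. A *completion* is a matrix that agrees with $Y$ on the observed entries.

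Given an exponent $\alpha>0$, lin-RFM starts from $M_0=I$. It finds the matrix $W_t$ of least Frobenius norm for which $Z_t=W_tM_t$ is a completion, and sets $M_{t+1}=(Z_t^\top Z_t+\epsilon_tI)^\alpha$. With
$$
Z_0=A\circ Y,\qquad S_t:=Z_t^\top Z_t,\qquad K_t:=(S_t+\epsilon_tI)^{\beta},\qquad \beta:=2\alpha,
$$
the rows of the next iterate are
$$
z_i^{t+1}=\arg\min\left\{z^\top K_t^{+}z\;:\;z\in\operatorname{range}K_t,\ \ z_j=Y_{ij}\ \ (\forall j\in\Omega_i)\right\}.\tag{1}
$$
Here $K_t^+$ is the pseudoinverse. The step is always well defined, because $z_i^t$ is feasible. The choices $\alpha=1/4$ and $\alpha=1/2$ correspond to the nuclear norm and the log-determinant, respectively.

We use the schedule $\epsilon_t=\epsilon_0\rho^t$ with $0<\rho<1$. The conjecture concerns $\epsilon_0=0$. *With high probability* means with probability tending to one as $n\to\infty$, for fixed $p,\rho,\alpha$. Constants $c,C>0$ depend only on $p$, and $\|\cdot\|$ is the Euclidean or spectral norm.

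### 2.2 Row Space Analysis

We start from the familiar invariance of unsmoothed reweighting [9, 10].

**Lemma 1.** *If $\epsilon_0=0$, then $\ker Z_t\subseteq\ker Z_{t+1}$. Hence $\|Z_t-Y\|_F\ge\|YP\|_F$ for all $t\ge s$, where $P$ is the orthogonal projector onto $\ker Z_s$.*

*Proof.* By (1), the rows of $Z_{t+1}$ lie in $\operatorname{range}K_t$, which is the row space of $Z_t$. ∎

**Theorem 2.** *Let $m<n$, let $Y$ have no zero entries, and put $q=\min(p,1-p)$. With probability at least $1-(1-q)^{n-m}/q$, unsmoothed lin-RFM satisfies $\inf_t\|Z_t-Y\|_F>0$ for every $\alpha>0$.*

*Proof.* Let $y$ be the first row of $Y$, and let $\mathcal W_i$ be the span of the first $i$ rows of $Z_0$. By Lemma 1, it suffices that $y\notin\mathcal W_m$.

If $y\in\mathcal W_i\setminus\mathcal W_{i-1}$, then $z_i^0$ lies in $\mathcal W_{i-1}+\mathbb Ry$. This subspace is independent of $z_i^0$ and has dimension at most $i$. As in Odlyzko's argument [13], at most $i$ coordinates determine all other coordinates of its vectors. Each other coordinate of $z_i^0$ takes its prescribed value with probability at most $1-q$. Summing $(1-q)^{n-i}$ over $i\le m$ proves the claim. ∎

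### 2.3 A Square Counterexample

One might try to avoid Theorem 2 by transposing the target. A symmetric example rules this out. For $n=3\ell$, let
$$
Y_{\rm bip}=\begin{pmatrix}0&\mathbf 1_{\ell\times2\ell}\\ \mathbf 1_{2\ell\times\ell}&0\end{pmatrix}.
$$
This matrix has rank two and condition number one. Its singular vectors satisfy the standard conditions [14]: the rows of $U$ and $V$ have squared norm at most $\frac32\cdot\frac rn$, and the entries of $UV^\top$ are at most $\frac32\cdot\frac{\sqrt r}{n}$, where $r=2$.

**Corollary 3.** *Let $\min(p,1-p)\ge6\log n/n$. With probability at least $1-1/n$, unsmoothed lin-RFM stays bounded away from $Y_{\rm bip}$ for every $\alpha>0$. In particular, the conjecture is false.*

*Proof.* If the diagonal blocks of $Z_t$ vanish, then $K_t$ is block diagonal. Problem (1) splits into two parts, and the diagonal blocks of $Z_{t+1}$ vanish too. So, for any schedule, the upper right block follows lin-RFM on $\mathbf 1_{\ell\times2\ell}$. Theorem 2 applies, with $(1-q)^\ell/q\le1/n$. ∎

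To quantify the error, we need the distance of the signal from the initial row space. The following estimate is proved in the appendix.

**Lemma 4.** *Let $d$ be the distance of $\mathbf 1\in\mathbb R^n$ from the span of $n-k$ independent vectors with independent Bernoulli$(p)$ entries, where $1\le k<n$. For every $\delta>0$,*
$$
\mathbb P\left(d^2\le\delta k/n\right)\le C\big(\delta+e^{-c\sqrt k}\big).
$$

## 3 Dual Feature Machines

Lemma 1 says nothing once $K_t$ is invertible, as it is for any positive smoothing. We now replace it by a quantitative statement. In this section the mask is arbitrary and $Y=uy^\top$, with $y\ne0$ and all $u_i\ne0$.

### 3.1 Dual Coefficients

Problem (1) is minimum norm interpolation with kernel $K_t$. Its solution has a dual vector $g_i^t$ with
$$
z_i^{t+1}=K_tg_i^t,\qquad \operatorname{supp}g_i^t\subseteq\Omega_i.\tag{2}
$$
These vectors can be very large when $K_t$ is ill-conditioned. Their correlation with the signal, however, is always bounded. Define
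$$
J:=\begin{cases}1,&\beta=1,\\ \operatorname{tr}(S_0+\epsilon_0I)^{1-\beta},&\beta<1,\end{cases}
\qquad\qquad B:=J^2\sum_iu_i^{-2}.
$$

**Lemma 5.** *Assume either $\beta=1$, or $\beta<1$ and $\epsilon_0>0$. Then for all $i$ and $t$,*
$$
u_i\langle g_i^t,y\rangle=(z_i^{t+1})^\top K_t^+z_i^{t+1}\le(z_i^t)^\top K_t^+z_i^t\le J.\tag{3}
$$
*Consequently, $K_tw=y$ implies $\|Z_{t+1}w\|^2\le B$.*

*Proof.* The vectors $z_i^{t+1}$ and $u_iy$ agree on the support of $g_i^t$. Together with (2), this gives the equality. The first inequality holds because $z_i^t$ is feasible in (1).

Next, $(z_i^t)^\top K_t^+z_i^t\le\|Z_tK_t^+Z_t^\top\|$. This norm is at most $1$ if $\beta=1$, and at most $\operatorname{tr}(S_t+\epsilon_tI)^{1-\beta}$ otherwise. The trace is nonincreasing in $t$. Indeed, $\epsilon_{t+1}\le\epsilon_t$ and concavity of $X\mapsto\operatorname{tr}X^{1-\beta}$ give
$$
\operatorname{tr}(S_{t+1}+\epsilon_{t+1}I)^{1-\beta}\le\operatorname{tr}(S_t+\epsilon_tI)^{1-\beta}+(1-\beta)\operatorname{tr}\!\left[K_t^{-1}(S_{t+1}-S_t)\right],
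$$
and the last term is nonpositive by the first inequality in (3).

Finally, if $K_tw=y$, then $\langle z_i^{t+1},w\rangle=\langle g_i^t,y\rangle$, which has absolute value at most $J/|u_i|$. ∎

### 3.2 Stagnation under Small Smoothing

For $\epsilon_0>0$, consider
$$
\Theta_t:=\epsilon_t^\beta\,y^\top K_t^{-1}y.
$$
This is a soft measure of the squared mass of $y$ in directions where $S_t$ is smaller than $\epsilon_t$. Recovery requires $\Theta_t\to0$, but each step can remove only a limited amount.

**Theorem 6.** *Let $1/4<\alpha\le1/2$ and $\epsilon_0>0$. Then*
$$
\Theta_{t+1}\ge\Theta_t-B\,\epsilon_t^{2\beta}/\epsilon_{t+1}.\tag{4}
$$
*Consequently, for every $s\ge0$,*
$$
\liminf_{t\to\infty}\|Z_t-Y\|_F^2\ge\|u\|^2\left(\Theta_s-\frac{B\,\epsilon_s^{2\beta-1}}{\rho(1-\rho^{2\beta-1})}\right).\tag{5}
$$

*Proof.* Write $\epsilon=\epsilon_t$ and $\epsilon'=\epsilon_{t+1}$. Let $w=K_t^{-1}y$ and $H=\langle y,w\rangle$. Since $K_t\succeq\epsilon^\beta I$, we have
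$$
\|w\|^2\le R:=H/\epsilon^\beta=\Theta_t/\epsilon^{2\beta}.
$$
Jensen's inequality in the eigenbasis of $S_{t+1}$, followed by Lemma 5, yields
$$
w^\top K_{t+1}w\le\|w\|^{2-2\beta}\left(B+\epsilon'\|w\|^2\right)^\beta\le R\,\epsilon'^{\,\beta}\left(1+\frac{B}{\epsilon'R}\right).
$$
By Cauchy–Schwarz, $H^2\le(y^\top K_{t+1}^{-1}y)(w^\top K_{t+1}w)$. As $H^2/R=\Theta_t$, we obtain
$$
\Theta_{t+1}\ge\frac{\Theta_t}{1+B/(\epsilon'R)}\ge\Theta_t-\frac{B\Theta_t}{\epsilon'R},
$$
which is (4). The triangle inequality and (3) give
$$
\|u\|\sqrt{\Theta_t}=\epsilon_t^{\beta/2}\|YK_t^{-1/2}\|_F\le\|Z_t-Y\|_F+\epsilon_t^{\beta/2}\sqrt{mJ}.
$$
Summing (4) over $t\ge s$ now proves (5). ∎

**Corollary 7.** *Assume either $\epsilon_0=0$, or $1/4<\alpha\le1/2$ and $0<\epsilon_0\le n^{-6/(4\alpha-1)}$. With high probability,*
$$
\liminf_{t\to\infty}\|Z_t-Y_{\rm bip}\|_F^2\ge n/\log n.
$$

*Proof.* Consider the upper right block. By Lemma 4, the squared distance of $\mathbf 1$ from its initial row space satisfies $d^2\ge6/\log n$ with high probability. For $\epsilon_0=0$, Lemma 1 gives the bound $\ell d^2\ge2n/\log n$. Otherwise $\Theta_0\ge d^2$, $J\le n^2$ and $B\le n^5$. So (5) with $s=0$ gives $\ell d^2-O(1)$. ∎

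For comparison, the best rank-two approximation of $Z_0/p$ already has squared error $O(n)$, since $\|Z_0/p-Y_{\rm bip}\|=O(\sqrt n)$. Infinitely many feature updates improve on one truncated SVD by at most a logarithmic factor.

## 4 Gaussian Factor Model

We now take $m=n$ and $Y=uy^\top$, with independent standard Gaussian vectors $u$ and $y$. All entries of $Y$ are nonzero, and $Z_0$ is invertible with high probability [15]. So no direction is missing at the start. For the log-determinant method, a single step nevertheless creates an obstruction.

**Lemma 8.** *Let $\alpha=1/2$. With high probability, $1\le B\le n^2\log^2n$, and there is a vector $x$ such that, for all $0\le\epsilon_0\le n^{-6}$,*
$$
\langle y,x\rangle=1,\qquad x^\top K_1x\le n^{-5/2}.
$$

**Theorem 9.** *Let $\alpha=1/2$. In the Gaussian factor model, the following hold with high probability.*

*(a) For every $0<\epsilon_0\le n^{-6}$, we have $\liminf_t\|Z_t-Y\|_F>0$.*

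*(b) For $\epsilon_0=0$, we have $\sigma_{\min}(Z_t)\le\|y\|\exp(-2^{t-2})$ for all $t\ge1$, and*
$$
\limsup_{t\to\infty}\ e^{t^\gamma}\|Z_t-Y\|_F=\infty\qquad(\forall\gamma>0).
$$

Both statements are proved in the appendix. Part (b) is weaker than part (a): it excludes linear and stretched-exponential convergence, but not convergence itself. Without smoothing, $w^\top K_tw$ no longer controls $\|w\|$, so the proof of Theorem 6 is unavailable. We expect non-convergence in this case too, but do not prove it.

## 5 Initialization with Large Smoothing

The failures above can be avoided by changing $\epsilon_0$. Let $Y=U\Sigma V^\top$ have any shape, rank $r$, and smallest nonzero singular value $\sigma$. Put $N:=Z_0-pY$. We use the usual tangent space condition
$$
\|A\circ X\|_F^2\ge\tfrac p2\|X\|_F^2\qquad\text{for all }X=UX_1+X_2V^\top.\tag{6}
$$
For an $n\times n$ matrix of coherence $\mu$, it holds with high probability if $pn$ exceeds a constant multiple of $\mu r\log n$ [14, Theorem 4.1].

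**Theorem 10.** *Let $\alpha=1/2$ and $1-p/100\le\rho<1$. Suppose that (6) holds and that, for a sufficiently large $C$,*
$$
Cr\|N\|^2\le\epsilon_0\le\frac{\sigma^2}{Cr}.
$$
*Then $\|Z_t-Y\|_F^2\le\epsilon_0\rho^t$ for all $t\ge1$.*

For both $Y_{\rm bip}$ and the Gaussian factor model, with high probability (6) holds, $\sigma^2$ is of order $n^2$, and $\|N\|^2=O(n\log^2n)$. Thus $\epsilon_0=n^{3/2}$ gives exact recovery at a linear rate. With the same data and the same decay factor, every $0<\epsilon_0\le n^{-6}$ fails.

Theorem 10 is meant for this comparison at fixed $p$. We do not optimize its sample size, for which other algorithms have near-optimal guarantees [16].

## 6 Appendix

We first bound the distance from the row space, then treat the Gaussian model, and end with the recovery guarantee.

### 6.1 Analysis of the Row Space

**Proof of Lemma 4.** Put $v=p(1-p)$ and reveal the vectors $a_1,a_2,\dots$ one at a time. Let $P_i$ project onto the orthogonal complement of the first $i$ vectors, and define
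$$
d_i=\|P_i\mathbf 1\|,\qquad X_i=d_i^{-2}.
$$
While $d_i>0$, put $e=P_i\mathbf 1/d_i$ and $P'=P_i-ee^\top$. Then $P'$ is a projector of rank at least $j:=n-i-1$, and $P'\mathbf 1=0$. For $a=a_{i+1}$ with $P'a\neq0$, projecting out $P_ia$ gives
$$
X_{i+1}=X_i\left(1+\frac{\langle a,e\rangle^2}{\|P'a\|^2}\right).
$$

The Hanson–Wright inequality [17] states that, for a projector $\Pi$ of rank $j$,
$$
\mathbb P\left(\|\Pi(a-p\mathbf 1)\|^2\le vj-s\right)\le2\exp\left(-c\min(s^2/j,\,s)\right).
$$
We apply it to a rank-$j$ subprojector of $P'$. Conditionally on the past, the event
$$
\mathcal G_i=\left\{\|P'a\|^2\ge vj/(1+j^{-1/4})\right\}
$$
fails with probability at most $2e^{-c\sqrt j}$. On this event, $d_{i+1}>0$.

The conditional mean of $\langle a,e\rangle^2$ is $v+p^2d_i^2$. Let $I_i$ indicate that $\mathcal G_0,\dots,\mathcal G_{i-1}$ all hold. Then
$$
\mathbb E\left[(X_{i+1}+p^2/v)I_{i+1}\right]\le\left(1+j^{-1}+j^{-5/4}\right)\mathbb E\left[(X_i+p^2/v)I_i\right].
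$$
The product of these factors over $j=k,\dots,n-1$ is at most $Cn/k$, and $X_0=1/n$. Hence $\mathbb E[X_{n-k}I_{n-k}]\le Cn/k$. Markov's inequality and a union bound over the events $\mathcal G_i$ complete the proof. ∎

### 6.2 Gaussian Factor Model

We use two facts about Bernoulli matrices. First, $\|A-p\mathbf 1\mathbf 1^\top\|\le C\sqrt n$ with high probability. Second, fix $\lambda>1$. An $n_1\times n_2$ Bernoulli$(p)$ matrix with $n_1\ge\lambda n_2$ and $n_1$ large has smallest singular value at least $c'\sqrt{n_1}$, except with probability $e^{-c'n_1}$. Here $c'>0$ depends on $p$ and $\lambda$ [18].

**Proof of Lemma 8.** We write $\tilde O$ to hide powers of $\log n$. Let $D_u$ and $D_y$ be the diagonal matrices of $u$ and $y$, so that $Z_0=D_uAD_y$. Let $L$ index the $k=\lceil\log n\rceil$ smallest values of $|u_i|$. With high probability,
$$
\max_{i\in L}|u_i|\le\frac{\log^2n}{n},\qquad \min_i|u_i|,\ \min_j|y_j|\ge\frac1{n\log n},\qquad\|u\|^2\le2n.
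$$
Since $\mathbb E[u_i^{-2};|u_i|\ge a]\le1/a$, Markov's inequality also gives $B\le n^2\log^2n$ with high probability. The rows in $L$ ensure $B\ge1$.

*The test vector.* Project $\mathbf 1$ onto the orthogonal complement of the rows of $A$ outside $L$, and rescale the result to $\tilde x$ with $\langle\mathbf 1,\tilde x\rangle=1$. Lemma 4 with $\delta=1/k$ gives $\|\tilde x\|^2=d^{-2}\le n$ with high probability.

The rows $A_L$ are independent of $\tilde x$. So the conditional mean of $\|A_L\tilde x\|^2$ is at most $k(1+n)$, and $\|A_L\tilde x\|=\tilde O(\sqrt n)$ with high probability.

Set $x=D_y^{-1}\tilde x$. Then $\langle y,x\rangle=1$ and $\|x\|^2=\tilde O(n^3)$. The vector $A\tilde x$ is supported on $L$, and $\|A_L\|\le\sqrt{kn}$. Therefore
$$
\|D_y^{-1}K_0x\|=\left\|A^\top D_u^2A\tilde x+\epsilon_0D_y^{-2}\tilde x\right\|=\tilde O(1/n).\tag{7}
$$

*The dual vectors.* Choose $c_0>0$ such that $T=\{l:|u_l|\ge c_0\}$ has size at least $(3+p)n/4$ with high probability. Also with high probability, every $\Omega_i$ has size at most $(1+p)n/2$.

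Given $u$ and $\Omega_i$, the submatrix $A'$ with rows $T\setminus\{i\}$ and columns $\Omega_i$ is a Bernoulli matrix whose aspect ratio is bounded away from one. The second fact and a union bound give $\|A'h\|\ge c\sqrt n\|h\|$ for all $i$ and all $h$ supported on $\Omega_i$. The first fact then gives
$$
p\sqrt{|T|-1}\,|\langle\mathbf 1,h\rangle|\le\|A'h\|+C\sqrt n\|h\|\le C\|A'h\|.
$$
Take $h=D_yg_i^0$. These bounds, together with (2) and (3), imply
$$
cn\left(\|h\|^2+\langle\mathbf 1,h\rangle^2\right)\le\|D_uAh\|^2\le(g_i^0)^\top K_0g_i^0=u_i\langle\mathbf 1,h\rangle.
$$
Hence
$$
\|D_yg_i^0\|\le C|u_i|/n.\tag{8}
$$

*The first step.* By (2), $\langle z_i^1,x\rangle=\langle D_yg_i^0,D_y^{-1}K_0x\rangle$. Combining (7) and (8) gives $\|Z_1x\|^2=\tilde O(n^{-3})$. Also $\epsilon_1\|x\|^2=\tilde O(n^{-3})$. Their sum is $x^\top K_1x$, and none of the events above depends on $\epsilon_0$. ∎

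**Proof of Theorem 9(a).** By Cauchy–Schwarz and Lemma 8,
$$
\Theta_1\ge\frac{\epsilon_1}{x^\top K_1x}\ge\epsilon_1n^{5/2}.
$$
So (5) with $s=1$ gives
$$
\liminf_t\|Z_t-Y\|_F^2\ge\|u\|^2\epsilon_1\left(n^{5/2}-\frac{n^2\log^2n}{\rho(1-\rho)}\right),
$$
which is positive for large $n$. ∎

For part (b), we need a crude bound on numbers produced by few arithmetic operations. It follows from the classical Borel–Cantelli argument of metric transcendence theory, going back to Mahler, which we include for completeness.

**Lemma 11.** *For almost every $\xi\in\mathbb R^\nu$, there is $\Gamma_0<\infty$ with the following property. Every number obtained from $0$, $1$ and the coordinates of $\xi$ by $L\ge1$ arithmetic operations has absolute value at most $\exp(\Gamma_0^L)$.*

*Proof.* Say that an integer polynomial has *size at most $D$* if its degree is at most $D$ and the absolute values of its coefficients sum to at most $e^D$. There are $\exp(O(D^{\nu+1}))$ such polynomials.

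For a nonzero such polynomial $Q$, a standard Gaussian $\xi$ and $0<\eta<1$, we claim that
$$
\mathbb P\left(|Q(\xi)|<\eta^D\right)\le D\eta.
$$
To see this, factor $Q$ over $\mathbb C$ in its last variable, in which it has some degree $e$. Each of the $e$ linear factors is smaller than $\eta$ in modulus with probability at most $\eta$. The leading coefficient is a nonzero integer polynomial of degree at most $D-e$ in fewer variables. The claim follows by induction on $\nu$.

Take $\eta=\exp(-D^{\nu+2})$. By Borel–Cantelli, almost surely $|Q(\xi)|\ge\exp(-D^{\nu+3})$ for all large $D$ and all nonzero $Q$ of size at most $D$.

An operation on two fractions at most triples the size bound. So the number in question equals $P(\xi)/Q(\xi)$, with $Q(\xi)\neq0$ and both polynomials of size at most $D=3^L$. We may enlarge $D$ to the threshold above. Since $|P(\xi)|\le e^D\max(1,\|\xi\|_\infty)^D$, the lemma follows. ∎

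**Proof of Theorem 9(b).** Here $K_t=S_t$. We work on the event of Lemma 8, with $n$ fixed.

*Collapse.* Define
$$
f_t=\min\left\{\|Z_tw\|^2:\langle y,w\rangle=1\right\}.
$$
We claim that $f_{t+1}\le Bf_t^2$. If $y\notin\operatorname{range}S_t$, then $f_t=f_{t+1}=0$ by Lemma 1. Otherwise, solve $S_tw=y$ by Gaussian elimination and put $w_t=w/\langle y,w\rangle$. Cauchy–Schwarz shows that $w_t$ attains the minimum and that $f_t=1/\langle y,w\rangle$. Lemma 5 then gives $\|Z_{t+1}w_t\|^2\le Bf_t^2$.

By Lemma 8, $Bf_1\le1/e$ for large $n$. As $B\ge1$, it follows that
$$
f_t\le\exp(-2^{t-1})\qquad(t\ge1).\tag{9}
$$
Every vector with $\langle y,w\rangle=1$ has norm at least $1/\|y\|$. This proves the bound on $\sigma_{\min}(Z_t)$.

If some $f_t$ vanishes, Lemma 1 bounds all later errors away from zero and we are done. So assume that every $w_t$ is defined.

*Two growth bounds.* By (3) and Cauchy–Schwarz, $|\langle z_i^{t+1},w\rangle|\le\|Z_tw\|$ for every $w$. Hence
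$$
\|Z_{t+1}w\|^2\le n\|Z_tw\|^2.\tag{10}
$$
Each iteration can be computed by solving the consistent linear systems for the dual vectors in (2). This takes a number of arithmetic operations bounded in terms of $n$. Lemma 11 with $\xi=(u,y)$ therefore gives, almost surely, a constant $\Gamma>1$ such that
$$
\|w_t\|\le\exp(\Gamma^t)\qquad(t\ge1).\tag{11}
$$

*Combining two times.* We now construct one vector that has the norm bound of an early $w_t$ and the residual bound of a much later one. Let $\tau$ be a large integer. Put $t_j=\tau^j$ for $j=1,\dots,n+1$, and $s=t_{n+1}$. Since $s\log n\le2^{\tau-2}$ for large $\tau$, (9) and (10) give
$$
\|Z_sw_{t_j}\|^2\le\exp(-2^{t_j-2})\qquad(j=1,\dots,n+1).
$$

Let $v_1,\dots,v_n$ be an orthonormal basis of right singular vectors of $Z_s$. Because $\langle y,w_{t_j}\rangle=1$, each $j$ has an index $k$ with $|\langle y,v_k\rangle\langle w_{t_j},v_k\rangle|\ge1/n$. The vector $x_k=v_k/\langle y,v_k\rangle$ then satisfies
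$$
\langle y,x_k\rangle=1,\qquad\|x_k\|\le n\|w_{t_j}\|,\qquad\|Z_sx_k\|\le n\|Z_sw_{t_j}\|.
$$
Two indices $j<l$ must select the same $k$. Since $t_j\le t_l/\tau$, the vector $x=x_k$ obeys both
$$
\|x\|\le n\exp(\Gamma^{t_l/\tau})\qquad\text{and}\qquad\|Z_sx\|^2\le n^2\exp(-2^{t_l-2}).
$$

Let $t_*=\lfloor2^{t_l/2}\rfloor$, which exceeds $s$ for large $\tau$. By (10), $\|Z_{t_*}x\|\to0$ as $\tau\to\infty$. But $Yx=u$, so
$$
\|Z_{t_*}-Y\|_F\ge\frac{\|u\|}{2n}\exp(-\Gamma^{t_l/\tau}).
$$
Finally, $\Gamma^{t_l/\tau}\le(t_*+1)^{2\log_2\Gamma/\tau}=t_*^{\,o(1)}$. Letting $\tau\to\infty$ proves the claim. ∎

### 6.3 Recovery with Large Smoothing

The proof combines a standard consequence of (6), also used in [7], with a trial step toward the target, as in [4].

Let $P_U$ and $P_V$ project onto the column and row spaces of $Y$, and put $\Lambda=\sqrt{1+2/p}$. For a completion $Z$, write $\Delta=Z-Y$ and $\Delta^\perp=(I-P_U)\Delta(I-P_V)$. Since $A\circ\Delta=0$, applying (6) to $\Delta-\Delta^\perp$ gives $\frac p2\|\Delta-\Delta^\perp\|_F^2\le\|\Delta^\perp\|_F^2$. Therefore
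$$
\|\Delta\|_F\le\Lambda\|\Delta^\perp\|_F.\tag{12}
$$
Let $Q$ project onto the complement of the top $r$ right singular vectors of $Z$. Then $b:=\|ZQ\|_F$ is the distance of $Z$ from the matrices of rank at most $r$. In particular, $b\le\|\Delta\|_F$.

**Lemma 12.** *If $\|\Delta\|_F\le\sigma/(16\Lambda)$, then $\|\Delta\|_F\le2\Lambda b$ and $\langle ZQ,\Delta\rangle\ge b^2/2$.*

*Proof.* The truncation $\hat Z=Z(I-Q)$ satisfies $\|\hat Z-Y\|_F\le2\|\Delta\|_F$ and $\|\hat Z^+\|\le2/\sigma$. We have
$$
(I-P_U)\hat Z(I-P_V)=(I-P_U)(\hat Z-Y)\hat Z^+(\hat Z-Y)(I-P_V).
$$
Thus $\|\Delta^\perp\|_F\le b+8\|\Delta\|_F^2/\sigma\le b+\|\Delta\|_F/(2\Lambda)$, and (12) gives the first claim.

Let $Q'$ be the left analogue of $Q$. The matrix $Q'YQ=Q'(Y-\hat Z)Y^+(Y-\hat Z)Q$ has Frobenius norm at most $4\|\Delta\|_F^2/\sigma\le b/2$. The second claim follows from $\langle ZQ,\Delta\rangle=b^2-\langle ZQ,Q'YQ\rangle$. ∎

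Now put $E=\epsilon(Z^\top Z+\epsilon I)^{-1}$. The next iterate $Z'$ minimizes $\langle XE,X\rangle$ over completions $X$. Write $\Delta'=Z'-Y$.

**Lemma 13.** *If $\sigma_{r+1}(Z)^2\le\epsilon$ and $\|P_VQ\|\le1/(2\Lambda)$, then $\|\Delta'\|_F\le8\Lambda^2\|YE\|_F$.*

*Proof.* The projectors $Q$ and $I-P_V$ have equal rank, so their difference has norm $\|P_VQ\|$. Hence (12) gives $\|\Delta'Q\|_F\ge\|\Delta'\|_F/(2\Lambda)$. Moreover, $E\succeq Q/2$, and optimality gives $\langle Z'E,\Delta'\rangle=0$. Therefore
$$
\frac{\|\Delta'\|_F^2}{8\Lambda^2}\le\langle\Delta'E,\Delta'\rangle=-\langle YE,\Delta'\rangle\le\|YE\|_F\|\Delta'\|_F.\qquad∎
$$

**Proof of Theorem 10.** Let $\eta>0$ be sufficiently small in terms of $p$, and take $C=\eta^{-6}$. The assumptions become
$$
\sqrt r\,\|N\|\le\eta^3\sqrt{\epsilon_0},\qquad\sqrt{r\epsilon_0}\le\eta^3\sigma.
$$
Put $\delta_t=\eta\sqrt{\epsilon_t}$, so that $\delta_t\le\eta^4\sigma$. We prove by induction that
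$$
b_t\le\delta_t,\qquad\|\Delta_t\|_F\le2\Lambda\delta_t\qquad(t\ge1).\tag{13}
$$
This implies the theorem once $2\Lambda\eta\le1$.

*First step.* Since $Z_0=pY+N$, Weyl's inequality gives $\sigma_r(Z_0)\ge p\sigma/2$ and $\sigma_{r+1}(Z_0)\le\|N\|$. Also $p\sigma\|P_VQ\|\le\|pYQ\|\le2\|N\|$, so Lemma 13 applies. Using $\|Z_0E\|\le\max\{2\epsilon_0/(p\sigma),\|N\|\}$, we get
$$
\|YE\|_F\le\frac{\sqrt r}{p}\left(\|Z_0E\|+\|N\|\right)\le\frac{4\eta^3\sqrt{\epsilon_0}}{p^2}.
$$
For small $\eta$, it follows that $b_1\le\|\Delta_1\|_F\le\delta_1$.

*Later steps.* Assume (13) and drop the index $t$. The eigenvalues of $E-Q$ are $\epsilon/(\sigma_k(Z)^2+\epsilon)$ for $k\le r$, and $-\sigma_k(Z)^2/(\sigma_k(Z)^2+\epsilon)$ for $k>r$. As $\sigma_r(Z)\ge\sigma/2$,
$$
\|E-Q\|\le\eta^2,\qquad\|Z(E-Q)\|_F\le\frac{2\sqrt r\,\epsilon}{\sigma}+\frac{b^3}{\epsilon}\le3\eta^2\delta.\tag{14}
$$
We also have $\|P_VQ\|\le2\|\Delta\|_F/\sigma$ and $\|YE\|_F\le\|\Delta\|_F+b+3\eta^2\delta\le4\Lambda\delta$. Lemma 13 thus gives $\|\Delta'\|_F\le32\Lambda^3\delta$.

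Consider the two functions
$$
G(X)=2\langle ZE,X\rangle+\langle XE,X\rangle,\qquad G_0(X)=2\langle ZQ,X\rangle+\|XQ\|_F^2.
$$
By (14), they differ by at most $C_1\eta^2\delta^2$ whenever $\|X\|_F\le34\Lambda^3\delta$, where $C_1$ depends only on $p$. This range contains both the actual step $Z'-Z$ and the feasible trial step $X_*=-\Delta/(8\Lambda^2)$. Hence
$$
\begin{aligned}
b'^2&\stackrel{[1]}{\le}b^2+G_0(Z'-Z)\\
&\stackrel{[2]}{\le}b^2+G_0(X_*)+2C_1\eta^2\delta^2\\
&\stackrel{[3]}{\le}\left(1-\frac1{16\Lambda^2}\right)b^2+2C_1\eta^2\delta^2\\
&\stackrel{[4]}{\le}\rho\,\delta^2.
\end{aligned}
$$
The steps are justified as follows.

- [1]: The matrix $Z'(I-Q)$ has rank at most $r$, so $b'\le\|Z'Q\|_F$.
- [2]: Optimality of $Z'$ gives $G(Z'-Z)\le G(X_*)$.
- [3]: Lemma 12 gives $G_0(-s\Delta)\le-sb^2+4s^2\Lambda^2b^2$ for $s\ge0$, and we take $s=1/(8\Lambda^2)$.
- [4]: We choose $\eta$ with $2C_1\eta^2\le1/(32\Lambda^2)$, and note that $1/(32\Lambda^2)\ge p/100$.

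Finally, Lemma 12 applies to $Z'$ and gives $\|\Delta'\|_F\le2\Lambda b'$. This establishes (13) at time $t+1$. ∎
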